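# On the Advice Complexity of Near-Optimal $k$-Server Algorithms under Minor-Free and Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much advice an online $k$-server algorithm needs in order to come within a factor $1+\varepsilon$ of the optimum. For $0<\varepsilon\le 1/4$, on every weighted graph with no $K_h$ minor and on every metric of doubling dimension at most $h$, we give a $(1+\varepsilon)$-competitive algorithm that reads $k+O(n(\log h+\log\log\frac1\varepsilon))$ bits on $n$ requests. The advice per request thus depends neither on $k$ nor on the size of the space, and the ratio approaches 1 doubly exponentially in the number of bits per request. We also prove matching lower bounds. For $h\ge5$, $k\ge2$ and sufficiently small $\varepsilon\le1/h$, the worst-case number of bits per request on either family is $\Theta(\min\{\log k,\ \log h+\log\log\frac1\varepsilon\})$. For exact optimality we obtain a dichotomy for minor-closed classes with arbitrary edge weights. If the class has bounded treewidth, then $O(\log\log k)$ bits per request suffice. Otherwise the trivial bound of $\log k$ bits is best possible, as it is in the Euclidean plane.

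## 1 Introduction

An online algorithm answers each request before it sees the next one. Competitive analysis compares its cost with that of an optimal offline solution, and so measures the loss caused by knowing nothing about the future. The advice model refines this comparison. An oracle that sees the whole input writes bits on a tape, and we ask how the competitive ratio falls as the algorithm reads more of them.

For the $k$-server problem, $\log k$ bits per request describe an optimal solution. Gupta, Kamali and López-Ortiz [14] asked how much can be saved when the metric is sparse. They showed that $O(\log\log N)$ bits per request give optimality on $N$-vertex graphs of bounded treewidth, and ratio 3 on planar graphs.

We determine, up to a constant factor, the advice needed for ratios close to 1 on planar graphs, on graphs excluding a clique minor, and on doubling metrics. We also show that, among minor-closed classes, bounded treewidth is exactly the condition under which an optimal algorithm can save anything over $\log k$ bits per request.

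### 1.1 Preliminaries

There are $k\ge2$ servers in a metric space $(M,d)$, and $n$ requests arrive one at a time. Each request is a point to which some server must move. The cost is the total distance travelled. An algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}$ plus a constant that does not depend on the requests. It is *strictly* $c$-competitive if this constant is zero.

Algorithms are deterministic, know $M$ and the initial positions, and read advice from a tape. Running time is not restricted. If an algorithm reads at most $b(n)$ bits on $n$ requests, with $b(n)$ least possible, its *rate* is $\limsup b(n)/n$. Rate $\log k$ always suffices for optimality. An algorithm is *lazy* if it moves only when the request is uncovered, and then moves one server directly to it. Any algorithm can be made lazy without increasing its cost or its advice.

Graphs are finite and connected, have positive edge weights, and carry the shortest-path metric. A metric has *doubling dimension* at most $h$ if every ball can be covered by $2^h$ balls of half the radius. Logarithms are binary. Integers $j\ge 0$ are written on the tape in a self-delimiting code of length $O(\log(j+2))$.

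### 1.2 Existing Results

Without advice, the best deterministic ratio is $k$ [9]. With $o(n)$ bits, the ratio is still $\Omega(\log k)$ on uniform metrics [16]. Emek et al. [13] began the study of linear advice. After an improvement by Böckenhauer et al. [3], Renault and Rosén [17] obtained ratio $\lceil\lceil\log k\rceil/(b-2)\rceil$ with $b\ge3$ bits per request on general metrics. Optimality on general metrics requires rate $\Omega(\log k)$ [3].

In the Euclidean plane, $b$ bits per request give ratio $1+O(2^{-b})$ [3]. On trees, rate $O(\log\log N)$ gives optimality [17]. On graphs of treewidth $\alpha$, optimality is possible with rate $O(\log\alpha+\log\log N)$, and it requires rate $\Omega(\log\alpha)$ when $4\le\alpha<2k$ [14].

The 3-competitive algorithm of [14] for planar graphs uses collective tree spanners. Later tree covers [6] allow the same argument to reach ratio $1+\varepsilon$ on minor-free graphs. The resulting rate grows with $N$, and at least logarithmically with $1/\varepsilon$. For the related problem of online maximum bipartite matching, linear advice gives nearly optimal solutions [12].

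### 1.3 Contribution

Our main result (Theorem 4) is a strictly $(1+\varepsilon)$-competitive algorithm of rate $O(\log h+\log\log\frac1\varepsilon)$ for $K_h$-minor-free graphs and for metrics of doubling dimension at most $h$. For fixed $h$ and large $b$, rate $b$ therefore gives ratio
$$1+2^{-2^{\Omega(b)}},$$
for every $k$ and every size of the space. In the Euclidean plane, this needs exponentially less advice than [3] for the same ratio. On planar graphs, rate $O(\log\log N)$ now gives ratio $1+1/N$ instead of 3, and a constant rate gives any fixed ratio above 1.

We show that rate $\Omega(\min\{\log k,\log\log\frac1\varepsilon\})$ is necessary for small $\varepsilon$, already on finite subsets of the Euclidean plane and on weighted planar graphs (Theorem 1). A variant of the construction in [3,14] shows that the term $\log h$ is also needed when $\varepsilon\le1/h$ and $k$ is large (Theorem 2). Together these give the tight bound of Corollary 2.

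For exact optimality, the planar construction forces a rate arbitrarily close to $\log k$. In contrast, on graphs of treewidth $\alpha$ we replace $N$ by $k$ in the upper bound of [14] (Theorem 3). This yields the dichotomy of Corollary 1.

The algorithms of [14,17] name, for each move, a vertex through which the server passes. Naming an approximate such vertex would cost about $\log\frac1\varepsilon$ bits, which is too much for our purpose. We instead choose a near-optimal solution that is greedy with respect to prices on the servers. Near a vertex that many requests can use, one announcement determines many prices. The remaining moves fall into small groups, and in each group a sample of the future requests nearly determines the greedy choices.

## 2 Lower Bounds

Both constructions send $\gamma$ servers from left to right through a series of rounds. In each round the algorithm pays extra unless it guesses a secret. All algorithms in this section are lazy.

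### 2.1 Repeating a Round

Fix $2\le\gamma\le k$, and put $K=4\gamma(\gamma+2)+1$, $R=2Kk$ and $L=5R$. Our spaces have a coordinate $x:M\to\mathbb R$ with $|x(u)-x(v)|\le d(u,v)$. The *excess* of a move from $u$ to $v$ is
$$d(u,v)-(x(v)-x(u))\ \ge\ 0.$$

The spaces contain points $a_i$, for $-\gamma\le i\le-1$ and $2\le i\le k+1$, with $x(a_i)=iL$ and $d(a_i,a_j)=|i-j|L$. The *right home* is $\{a_2,\dots,a_{k+1}\}$. The *left home* is $\{a_{-\gamma},\dots,a_{-1}\}\cup\{a_{\gamma+2},\dots,a_{k+1}\}$, and it is the initial configuration.

A *pass* consists of $R$ rounds, each with $\ell$ requests at points with $0\le x\le L$. The requests of round $i$ are determined by $i$ and by a *secret* $\sigma_i$, chosen from a set of size $S$. A round is *clean* if its pass began at the left home and the servers on $a_{\gamma+2},\dots,a_{k+1}$ have not moved in this pass by the end of the round.

The rounds have *gap* $g>0$ if there are numbers $e(\sigma)\in[0,1-g]$ with the following properties.

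- **(G1)** Starting at the left home, one can serve any pass and then reach the right home with total excess $\sum_i e(\sigma_i)$.
- **(G2)** A clean round with secret $\sigma$ has excess at least $e(\sigma)$. Call a round *won* if it is clean and has excess less than $e(\sigma)+g$, and *lost* otherwise. Given the algorithm, its tape and the earlier requests, at most one secret makes the round won.

**Lemma 1.** *Suppose that the rounds have gap $g$, that $0<\varphi<1$, and that $0\le\varepsilon\le\varphi g/(25\gamma^2)$. Then every $(1+\varepsilon)$-competitive algorithm has rate at least $((1-\varphi)\log S-1)/(\ell+1)$.*

*Proof.* A *block* consists of $K$ sweeps through the $k$ points of a home. An *epoch* is a pass, followed by a block at the right home and a block at the left home. Consider inputs made of epochs, with $p$ rounds in total. They have length $p(\ell+1)$.

The coordinate sums of the two homes differ by $D=\gamma(\gamma+2)L$. By (G1), there is a reference solution that pays $2D+\sum_i e(\sigma_i)\le2D+R$ per epoch. Its total cost $F$ satisfies $\mathrm{OPT}\le F\le25\gamma^2p$. We claim that an algorithm which loses $q$ rounds pays at least $F+gq$.

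A block *fails* if its home is not fully occupied at its end. A lazy algorithm that occupies the home stays there for the rest of the block. Hence, in every sweep of a failed block, some point is vacated after being requested, by a move of length at least $L$. A failed block thus costs at least $KL\ge2(2D+R)$.

Call an epoch *spoiled* if one of its blocks fails, or if the block just before it fails. Each failed block lies in a spoiled epoch and spoils at most two epochs. So the spoiled epochs cost at least $2D+R$ on average. Since $e(\sigma)+g\le1$, this covers their reference cost plus $g$ for each of their rounds.

Any other epoch costs at least $2D$ plus the excess of its pass. If some round is not clean, a server has moved left by at least $L\ge R$, which again covers $e(\sigma_i)+g$ for every round. If all rounds are clean, (G2) applies. This proves the claim.

A $(1+\varepsilon)$-competitive algorithm therefore loses at most $\varphi p+O(1)$ rounds. By (G2), the input can be reconstructed, round by round, from the advice, the set of lost rounds and their secrets. If at most $b$ bits are read, then $S^p\le2^b\,2^p\,S^{\varphi p+O(1)}$. Letting $p\to\infty$ proves the lemma. ∎

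### 2.2 The Euclidean Plane and Planar Graphs

In the following round, the servers converge on a hidden focus. Each request lies almost on the segment from one server to the focus, but only later requests reveal which server this is.

Let $T\ge\gamma$ be an integer, and put
$$\delta=\frac1{5\gamma},\qquad \omega=\delta^T,\qquad \theta=\omega^{10}.$$
Note that $T+4\gamma\le1/\omega$ and $25\gamma^2\le1/\omega$. The point $(x,\theta y)$ is said to have *height* $y$. The points $a_i$ lie on the horizontal axis. A *gate at $\xi$* is a sequence of $\gamma$ requests with first coordinates $\xi-\theta,\xi-2\theta,\dots,\xi-\gamma\theta$, in this order.

A secret is a string $\sigma=(\sigma(1),\dots,\sigma(T))\in\{1,\dots,\gamma\}^T$. Let $u_t=-\sum_{j<t}\sigma(j)\delta^j$ and $u^*=u_{T+1}$. A round consists of:

1. a gate at $-2$, with all heights 0;
2. a gate at $-1$, whose $j$th point has height $j$;
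3. the requests $r_t=(-\delta^t,\theta u_t)$ for $t=1,\dots,T$;
4. a gate at $0$, with all heights $u^*$;
5. a gate at $1$, with all heights 0.

Round $i$ is translated to the right by $5i-2$. Only finitely many points are ever requested. The first coordinates of any two requests in a pass differ by at least $\theta$.

**Lemma 2.** *These rounds have gap $g=\omega^{22}$.*

*Proof.* Call the service of a clean round *regular* if every move goes strictly to the right. In a regular service, the points of a gate are served by different servers, so all $\gamma$ servers pass through every gate.

Let $e(\sigma)$ be the least excess of a regular service, counted from the first gate. The first and last gates lie on the horizontal axis, so the moves between rounds, and to and from the homes, need no excess. This gives (G1).

In a regular service, each move after the first gate has horizontal length $w\ge\omega/2$ and height difference $v\le\gamma+1\le1/\omega$. Its excess satisfies
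$$\frac{\theta^2v^2}{2w}-\frac{\theta^4v^4}{8w^3}\ \le\ \sqrt{w^2+\theta^2v^2}-w\ \le\ \frac{\theta^2v^2}{2w}.\tag{1}$$
Thus $e(\sigma)\le\omega^{16}$. An irregular service has excess at least $\theta\ge e(\sigma)+g$, so it loses the round.

Now consider a regular service. Give label $j$ to the server that visits the $j$th point of the second gate. Call the service *faithful* if each $r_t$ is served by server $\sigma(t)$. We show that, between the second and third gates, an unfaithful service has at least $g$ more excess than a faithful one.

First pretend that these two gates lie exactly on the lines $x=-1$ and $x=0$. Define the *energy* of a move as $v^2/w$, computed with these idealized positions. A point with $x=-w<0$ and height $y$ has *slope* $s=(y-u^*)/w$. Since $\gamma\delta/(1-\delta)\le1/4$, the $j$th point of the second gate has slope in $[j,j+\frac14]$, and $r_t$ has slope in $[\sigma(t),\sigma(t)+\frac14]$.

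A move from a point with parameters $(w,s)$ to the third gate has energy $ws^2$. A move from $(w,s)$ to $(w',s')$, where $0<w'<w$, has energy
$$\frac{(ws-w's')^2}{w-w'}=ws^2-w's'^2+\frac{ww'}{w-w'}(s-s')^2 .$$
The first two terms telescope along the route of each server. Hence the total energy between the two gates is a quantity independent of the service, plus
$$\sum_{t=1}^T\lambda_t\,(\text{change of slope in the move to } r_t)^2,\qquad \delta^t\le\lambda_t\le2\delta^t.\tag{2}$$

Suppose that a service first becomes unfaithful at $r_t$. Its terms in (2) before $t$ equal those of a faithful service, and its $t$th term is at least $\frac9{16}\delta^t$. The terms of a faithful service from $t$ onwards sum to at most $\sum_{j\ge t}\delta^j/8\le\delta^t/4$. So the unfaithful service has at least $\frac5{16}\omega$ more energy.

Restoring the true positions changes each horizontal length by at most $\gamma\theta\le\omega^9$, and so changes $v^2/w$ by at most $2\omega^5$. By (1), the excess of a move divided by $\theta^2/2$ is within $3\omega^5$ of its energy. There are at most $1/\omega$ moves, so the difference in excess is at least
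$$\tfrac12\theta^2\left(\tfrac5{16}\omega-6\omega^4\right)\ge\omega^{22}.$$

The moves between two consecutive gates can be replaced without affecting the cost of the rest of the round. Hence an unfaithful service has excess at least $e(\sigma)+g$, and every won round is faithful. Finally, $r_t$ depends only on $\sigma(1),\dots,\sigma(t-1)$, and in a faithful service the answer to $r_t$ determines $\sigma(t)$. So at most one secret wins. ∎

**Theorem 1.** *Let $2\le\gamma\le k$, $T\ge\gamma$ and $0\le\varepsilon\le(5\gamma)^{-24T}$. There is a finite subset of the Euclidean plane on which every $(1+\varepsilon)$-competitive algorithm has rate at least*
$$\frac{T\log\gamma-2}{T+4\gamma+1}.$$
*The same holds on a weighted planar graph.*

*Proof.* Apply Lemmas 1 and 2 with $S=\gamma^T$, $\ell=T+4\gamma$ and $\varphi=\omega$, and use $\omega T\log\gamma\le1$. For the planar graph, draw all segments between the points, put a vertex at every crossing, and weight the edges by Euclidean length. This preserves the distances between the original points. ∎

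### 2.3 Dependence on the Excluded Minor and the Dimension

We next place the subset construction of [3,14] in the same framework.

**Theorem 2.** *Let $3\le\gamma\le k$ and $0\le\varepsilon\le1/(100\gamma^2)$. There is a weighted graph with no $K_{2\gamma+2}$ minor and with doubling dimension at most $\gamma+4$ on which every $(1+\varepsilon)$-competitive algorithm has rate $\Omega(\log\gamma)$.*

*Proof.* Take layers $0,\dots,2R+1$, and let $x$ be the layer number. The first and last layers are single vertices. For $1\le i\le R$, layer $2i-1$ is a copy of $[\gamma]=\{1,\dots,\gamma\}$, and layer $2i$ consists of the nonempty subsets of $[\gamma]$. Join each subset to its elements in the preceding layer, and join each even layer completely to the next layer. These edges have length 1. Attach a weighted path at each end to carry the points $a_i$.

A secret is a chain $[\gamma]=X_1\supset\dots\supset X_\gamma$ with $|X_t|=\gamma-t+1$. Round $i$ requests all of layer $2i-1$, and then $X_1,\dots,X_\gamma$ in layer $2i$. Property (G1) holds with $e=0$.

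Excesses are integers. In a clean round of excess 0, all $\gamma$ servers visit layer $2i-1$, and the sets $X_t$ are then served from distinct elements $v_t\in X_t$. This forces $X_{t+1}=X_t\setminus\{v_t\}$, so (G2) holds with $g=1$. Lemma 1 with $\varphi=1/4$ gives rate at least $(\frac34\log\gamma!-1)/(2\gamma+1)=\Omega(\log\gamma)$.

Bags consisting of two consecutive odd layers and one vertex between them show that the treewidth is at most $2\gamma$. This excludes a $K_{2\gamma+2}$ minor. Also, $d(u,v)\le|x(u)-x(v)|+2$ for all $u,v$. So a ball of radius $r\ge8$ is covered by eight balls of radius $r/2$, and a smaller ball has at most $15\cdot2^\gamma$ points. ∎

## 3 Upper Bounds

We work with an online matching problem. An *instance* is a sequence of *events*, each of which is a *supply* or a *demand* located at a point of $M$. A *matching* partitions the events into pairs $(s,t)$, where $s$ is a supply and $t$ is a later demand. The *length* of a pair is $d(s,t)$, and the cost of the matching is the total length. An online algorithm must match each demand when it arrives.

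An optimal lazy $k$-server solution defines such an instance. It starts with a supply at the initial position of each server that is ever used. Each request gives a demand, followed by a supply at the same point if its server is used again. Pairing each demand with the previous supply of its server gives a matching with $n$ pairs and cost OPT. With $k+n$ bits the algorithm can generate this instance online. Unmatched supplies correspond to distinct servers, so any online matching gives a $k$-server solution of the same cost.

To *split* an instance with a given matching is to partition its pairs into classes, in such a way that the advice lets the algorithm recognize the class of each arriving event. Each class is again an instance and is handled separately. The oracle interleaves the advice for the classes in the order in which it is read.

In the *dyadic split*, we number the events from 0. The *level* of a pair is the highest binary position in which the numbers of its two events differ. Two pairs are in the same class if they have the same level and the same digits above it. The advice need only give the level at each event. Within a class, all supplies precede all demands.

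### 3.1 Graphs of Bounded Treewidth

After a dyadic split, the separator argument of [14] can be applied to the supplies instead of the whole graph.

**Theorem 3.** *On a weighted graph of treewidth $\alpha\ge1$, an optimal solution can be computed online with $k+O(n(1+\log\alpha+\log\log k))$ bits of advice.*

*Proof.* Apply the dyadic split to the optimal matching. The pairs in a class span a common moment, so they belong to different servers. Thus a class has at most $k$ pairs, and at most $2nk/2^i$ pairs have level $i$. The average level is at most $\log k+O(1)$. By concavity, writing the levels takes $O(n(1+\log\log k))$ bits.

When the first demand of a class arrives, all its supplies are known. There is a set of at most $\alpha+1$ vertices whose removal leaves at most half of these supplies in each component. Remove such a separator, and recurse in every component that contains a supply. The *list* of a vertex is the union of the separators chosen in the recursive subgraphs that contain it. It has at most $(\alpha+1)(1+\log k)$ members.

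For a pair $(s,t)$, take a shortest path and the last recursive subgraph that contains all of it. The separator of this subgraph meets the path in a vertex $z$, which lies in both lists. At the first demand of the class, the advice names $z$ for every supply. It names $z$ for each demand on arrival, and the demand takes any unmatched supply with the same $z$. The total cost is at most $\sum(d(s,z)+d(z,t))=\mathrm{OPT}$. ∎

**Corollary 1.** *Let $\mathcal C$ be a minor-closed class of graphs, with arbitrary positive edge weights. If $\mathcal C$ has bounded treewidth, then optimality is possible with rate $O(1+\log\log k)$. Otherwise, for every $\eta>0$, some graph in $\mathcal C$ forces every 1-competitive algorithm to have rate at least $\log k-\eta$. So does some finite subset of the Euclidean plane.*

*Proof.* The first part follows from Theorem 3. A minor-closed class of unbounded treewidth contains every planar graph [18]. Apply Theorem 1 with $\varepsilon=0$, $\gamma=k$ and $T$ large. ∎

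### 3.2 Hubs and Proxies in Sparse Metrics

The main algorithm uses two properties of the metric.

**Definition 1.** Let $\kappa\ge1$. A metric is *$\kappa$-sparse* if the following hold for all real $\Lambda>0$ and all integers $J,W\ge2$.

**(S1)** There is a linearly ordered set $(Z,\preceq)$ of points, called *hubs*, and each point $v$ has lists $H_1(v)\subseteq\dots\subseteq H_J(v)\subseteq Z$. The list $H_J(v)$ has at most $(JW)^\kappa$ members, all within distance $(J+1)\Lambda$ of $v$. Any $u,v$ with $d(u,v)\le\Lambda$ have a *meeting hub* $z\in H_1(u)\cap H_1(v)$, which satisfies:

- $d(u,z)+d(z,v)\le d(u,v)+\Lambda/W$;
- for $j<J$, every hub $z'\preceq z$ in $H_j(u)$ belongs to $H_{j+1}(v)$, and the same holds with $u$ and $v$ exchanged.

**(S2)** For every finite nonempty $X\subseteq M$ there is a set of at most $(|X|W)^\kappa$ points, called *proxies*, with the following property. Each $v$ within distance $\Lambda$ of all points of $X$ has a proxy $v'$ such that $|d(v,x)-d(v',x)|\le\Lambda/W$ for all $x\in X$.

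The algorithm and the oracle fix these objects in advance. For minor-free graphs we use the following result of Bourneuf and Pilipczuk, which builds on [6].

**Lemma 3** ([4, Theorem 1.7]). *Let $G$ be a weighted $K_h$-minor-free graph and let $\rho>0$. The vertices can be partitioned into linearly ordered parts of diameter at most $\rho$ so that the following holds. For every part $X$ and every $r>\rho$, at most*
$$\binom{h-2+2\lceil4hr/\rho\rceil}{h-1}\,(12+8r/\rho)\,(h-1)$$
*parts $Y$ can be reached from $X$ by a path of length at most $r$ that avoids all parts preceding $Y$.*

**Lemma 4.** *For $h\ge3$, weighted $K_h$-minor-free graphs and metrics of doubling dimension at most $h$ are $O(h)$-sparse.*

*Proof.* Put $\rho=\Lambda/(2W)$.

In a doubling metric, let $Z$ be a maximal set with pairwise distances greater than $\rho$, in any order. Let $H_j(v)$ consist of the hubs within distance $(j+1)\Lambda$ of $v$. Repeated doubling gives $|H_J(v)|\le(JW)^{O(h)}$. Any hub within distance $\rho$ of $u$ is a meeting hub for $u,v$. For (S2), take the $W^{O(h)}$ hubs within distance $2\Lambda$ of one point of $X$.

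In a minor-free graph, choose one hub from each part given by Lemma 3. Put the hub of $Y$ in $H_j(v)$ if $Y$ can be reached from $v$ by a walk of length at most $j\Lambda$ that avoids the parts preceding $Y$. Lemma 3 with $r=J\Lambda$ gives $|H_J(v)|\le(JW)^{O(h)}$.

Given $u,v$ with $d(u,v)\le\Lambda$, let $z$ be the hub of the least part met by a shortest path between them. It lies in both first lists, and the detour through $z$ is at most $2\rho$. If $z'\preceq z$, prefixing this path to a walk that witnesses $z'\in H_j(u)$ shows that $z'\in H_{j+1}(v)$. This proves (S1).

For (S2), we recall the argument of Chepoi, Estellon and Vaxès [7] that balls cannot shatter $h$ vertices $x_1,\dots,x_h$. Assign each vertex to its nearest $x_i$, breaking ties by index. The resulting cells are connected. Suppose a ball with centre $v$ contains $x_i$ and $x_j$ but none of the others. Then the shortest paths from $v$ to $x_i$ and $x_j$ stay within cells $i$ and $j$, so these cells are adjacent. Shattering would therefore give a $K_h$ minor.

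We use this to count distance vectors, in the spirit of [15]. Attach to each $x\in X$ pendant edges of lengths $i\Lambda/W$ for $i=1,\dots,W$. The graph remains $K_h$-minor-free. By the Sauer–Shelah lemma, balls cut out at most $(|X|W)^{2h}$ subsets of the new vertices. If $v$ is within distance $\Lambda$ of all of $X$, the subset cut out by the ball of radius $\Lambda+\Lambda/W$ around $v$ confines each $d(v,x)$ to an interval of length $\Lambda/W$. Choose one such $v$ as a proxy for each subset that occurs. ∎

From now on $M$ is $\kappa$-sparse. Let $J(W)$ be the least integer $J\ge2$ with $2^{J-1}\ge(JW)^\kappa$. Then
$$\kappa\log W\ \le\ J(W)\ =\ O(\kappa\log(\kappa W)).\tag{3}$$

Naming a meeting hub may take about $J(W)$ bits. The next lemma shows that the two events of a pair can agree on *some* common hub with exponentially fewer bits. It combines region growing [1] with shared sampling, as in min-hashing [5].

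**Lemma 5.** *Take the lists of (S1) with $J=J(W)$. Consider a matching with $m$ pairs of length at most $\Lambda$, and a set $Z'\subseteq Z$ that contains a meeting hub of every pair. Suppose that the algorithm knows $H_J(v)\cap Z'$ when event $v$ arrives. Then $O(m\log J)$ bits suffice to split the instance so that each class either has at most $J^2$ pairs, or has a hub of $Z'$ that lies in $H_J(v)$ for all its events $v$.*

*Proof.* The advice first gives $m$. If $m\le J^2$, use one class. Assume that $m>J^2$, and delete the hubs outside $Z'$ from all lists.

For a pair $(s,t)$ with meeting hub $z\in Z'$, restrict the $J$ lists
$$H_1(s),\ H_2(t),\ H_3(s),\ H_4(t),\ \dots$$
to the hubs $\preceq z$. By (S1), the restricted lists form an increasing chain, with sizes between 1 and $2^{J-1}$. So two consecutive ones, $A\subseteq A'$, satisfy $|A'|\le2|A|$. One is an initial segment of a list of $s$, and the other is an initial segment of a list of $t$.

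Number the hubs in order of first appearance in the lists of the events, breaking ties by $\preceq$. Regard these numbers as elements of the field with $2^w$ elements, where $w=J+\lceil\log m\rceil$. For an affine map $f$ of this field, call a hub *$(f,i)$-sampled* if the first $i$ bits of its image vanish. For a uniformly random $f$, hubs are sampled pairwise independently with probability $2^{-i}$.

For our pair, choose $i$ with $4\le2^{-i}|A|<8$, or $i=0$ if $|A|<4$. Call $f$ *good* for the pair if $A$ contains a sampled hub and $A'$ contains fewer than 64. By Chebyshev's and Markov's inequalities, each condition fails with probability at most $1/4$.

We can therefore choose maps $f_1,f_2,\dots$, each good for at least half of the pairs not covered by the earlier ones. At most $1+\log m$ maps are needed. Writing them takes $O(w\log m)=O(m)$ bits, since $J<\sqrt m$.

Assign each pair to a sampled hub of $A$, using its first good map. At either event, the advice gives the index of this map, the number $i$, the index of the relevant list, and the rank of the hub among the sampled members of that list. The rank is less than 64 because $A$ and $A'$ are initial segments. The map indices sum to $O(m)$, and the other data take $O(\log J)$ bits per event. The pairs assigned to one hub form a class. ∎

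### 3.3 Instances of Bounded Diameter

In this subsection all events are within distance $U$ of one another, for a known integer $U\ge2$. We allow an additive loss of 2 per pair. Put $c(s,t)=\lceil d(s,t)\rceil$.

Let $\mu$ be a matching, and write $\mu(t)$ for the supply matched to $t$. A supply is *available* at $t$ if it precedes $t$ and is not matched to an earlier demand. Given integer *prices* $\pi(s)$, put $y(t)=c(\mu(t),t)+\pi(\mu(t))$. We call $\mu$ *priced* by $\pi$ if every demand $t$ satisfies the following two conditions.

- **(P1)** $y(t)\le c(s,t)+\pi(s)+1$ for every supply $s$ that precedes $t$.
- **(P2)** Among the supplies available at $t$, the supply $\mu(t)$ is the earliest one that minimizes $c(s,t)+\pi(s)$.

Both conditions survive the deletion of pairs and the subtraction of a constant from all prices. An algorithm that knows the prices can reproduce $\mu$ by (P2).

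Prices have been used to steer online servers in [10]. We obtain ours from the salary-adjustment process of Crawford and Knoer [11], with ties resolved by arrival time. The cost estimate is the usual one for auction algorithms [2].

**Lemma 6.** *If an instance has a matching $\nu$ with $m$ pairs, then it has a priced matching of cost at most $\mathrm{cost}(\nu)+2m$.*

*Proof.* The following process is run offline. Each demand $t$ lists all offers $(s,p)$, where $s$ precedes $t$ and $p\ge0$ is an integer. It orders them by $c(s,t)+p$, breaking ties in favour of earlier supplies. Each supply holds the best offer it has received and rejects all others. A higher $p$ is better, and ties favour the earlier demand. While some demand has no offer held, it makes its next offer.

Suppose the process never stops, and let $I\ne\emptyset$ be the set of demands that make infinitely many offers. Every supply that precedes a member of $I$ receives unbounded offers, so eventually it holds only offers from $I$. Since $\nu$ exists, there are at least $|I|$ such supplies. Each demand has at most one offer held. Hence, from some time on, every member of $I$ has an offer held and makes no more offers, a contradiction.

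The final held offers define $\mu$ and $\pi$. If (P1) failed for $s$ and $t$, then $t$ would have offered $\pi(s)+1$ to $s$, which is impossible. If (P2) failed, then $t$ would have offered $\pi(s)$ to a supply $s$ that ends up with a later demand at the same price. This is also impossible.

Finally, sum (P1) over the pairs of $\nu$. The prices cancel, leaving $\sum_t c(\mu(t),t)\le\sum_t c(\nu(t),t)+m$. Rounding contributes at most another $m$. ∎

Writing every price would take about $\log U$ bits per pair. For short instances we use a sample of the demands instead. Its analysis follows Clarkson's method of bounding violated constraints [8].

**Lemma 7.** *Suppose that $\mu$ has $m$ pairs and is priced with prices in $[0,U]$, and that $2m\le B$ for a known $B$. Then $\mu$ can be reproduced online with $O(m\log\lambda)$ bits, where $\lambda=\kappa\log(BU)$.*

*Proof.* The dyadic split costs $O(\log\lambda)$ bits per pair. We may therefore assume that all supplies precede all demands.

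For a set $\Sigma$ of demands, put
$$\beta(s)=\max\bigl(\{0\}\cup\{y(t)-c(s,t):t\in\Sigma\}\bigr).$$
Let $V$ be the number of combinations of a supply $s$ and a demand $t$ with $y(t)-c(s,t)>\beta(s)$.

Include each demand in $\Sigma$ independently with probability $1/\lambda$. For a fixed $s$, sort the demands by decreasing $y(t)-c(s,t)$. Only demands that come before every sampled one can contribute to $V$, and their expected number is at most $\lambda$. Thus $\mathbb E[\lambda|\Sigma|+V/\lambda]\le2m$. Fix a set $\Sigma$ with $|\Sigma|\le2m/\lambda$ and $V\le2m\lambda$.

When the first demand arrives, apply (S2) to the supply locations with $\Lambda=W=U$. For each $t\in\Sigma$, the advice gives a proxy of $t$ and the value $y(t)\in[0,2U]$. This takes $O(\lambda|\Sigma|)=O(m)$ bits and determines every $\beta(s)$ within an additive error of 2. Define
$$\hat\pi(s)=\min\{\pi(s),\ \beta(s)+1\}.$$
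By (P1), $\beta(s)\le\pi(s)+1$, so $|\hat\pi(s)-\beta(s)|\le1$. A constant number of further bits per supply therefore determines $\hat\pi$ exactly.

At a demand $t$, sort the available supplies by $c(s,t)+\hat\pi(s)$, breaking ties by arrival time. The advice gives the rank of $\mu(t)$.

Suppose that $s$ comes before $\mu(t)$ in this order. Since $\hat\pi\le\pi$, we have $c(s,t)+\hat\pi(s)\le y(t)$. If $\hat\pi(s)=\pi(s)$, then $s$ would also come before $\mu(t)$ under the true prices, contrary to (P2). Hence $\hat\pi(s)=\beta(s)+1$, and so $y(t)-c(s,t)>\beta(s)$.

The ranks thus sum to at most $m+V\le m(1+2\lambda)$. By concavity, writing them takes $O(m\log\lambda)$ bits. ∎

We now remove the restrictions on the length of the instance and the range of the prices.

**Lemma 8.** *Let $J=J(U)$. Any priced matching with $m$ pairs can be reproduced online with $O(m\log J)$ bits.*

*Proof.* *Restricting the prices.* Give a pair $(s,t)$ the label $\lfloor\pi(s)/(U+1)\rfloor$. By (P1), every supply $s'$ that precedes $t$ satisfies
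$$\pi(s)\le y(t)\le\pi(s')+U+1.$$
So when either event of the pair arrives, its label is the lowest or second lowest of the distinct labels seen so far, including its own.

The algorithm keeps the classes of equal label in sorted order, without learning the labels themselves. Two bits per event say whether its class is new, and whether it is lowest or second lowest. After this split, and a shift of the prices in each class, we may assume that all prices lie in $[0,U]$. Then $0\le y(t)\le2U$.

*Heavy and light hubs.* Use (S1) with $\Lambda=W=U$, and put $B=4^JU^2$. A hub is *heavy* if it lies in $H_J(v)$ for more than $B$ events $v$, and *light* otherwise. The number of heavy hubs is at most
$$\frac{2m\,2^{J-1}}{B}=\frac{m}{2^JU^2}.\tag{4}$$
The advice announces each heavy hub when it first appears in a list, by its index in that list. So the algorithm knows which hubs in the lists of each arriving event are light.

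Fix a meeting hub for each pair, and call the pair heavy or light accordingly. One bit per event splits the instance into its heavy and light pairs.

*Heavy pairs.* For a hub $z$ and a supply $s$, let
$$\psi_s(z)=\max\bigl(\{0\}\cup\{\lceil y(t)-d(t,z)\rceil: t\text{ is a demand later than }s\}\bigr).$$
This is an integer in $[0,2U]$, and it does not increase as $s$ advances in time. When $s$ arrives, the advice gives $\psi_s(z)$ for each heavy $z\in H_1(s)$ for which this value has not yet been announced.

Each heavy hub causes $O(U)$ announcements of $O(J+\log U)$ bits each. By (4), all announcements take $O(m)$ bits, including an end marker at each event.

For the supply $s$ of a heavy pair, the algorithm computes
$$\tilde\pi(s)=\max\{\psi_s(z)-d(s,z):z\in H_1(s)\text{ is heavy}\}.$$
For any hub $z$ and any demand $t$ later than $s$, the triangle inequality and (P1) give
$$\lceil y(t)-d(t,z)\rceil-d(s,z)\ \le\ y(t)-c(s,t)+2\ \le\ \pi(s)+3.$$
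Since also $\pi(s)\ge0$, we get $\tilde\pi(s)\le\pi(s)+3$. Taking for $t$ the partner of $s$, and for $z$ their meeting hub, gives
$$\tilde\pi(s)\ \ge\ y(t)-d(s,t)-1\ \ge\ \pi(s)-1.$$
A constant number of bits now determines $\pi(s)$. The algorithm reproduces the heavy pairs by (P2).

*Light pairs.* Apply Lemma 5 to the light pairs, with $Z'$ the set of light hubs. Each resulting class has at most $B$ events, either because $2J^2\le B$ or because its events share a light hub. Apply Lemma 7 to each class. By (3), $\lambda=\kappa\log(BU)=O(J^2)$, so both steps take $O(\log J)$ bits per pair. ∎

### 3.4 Minor-Free and Doubling Metrics

We first replace the bound on the diameter by a bound on the lengths of the pairs.

**Lemma 9.** *Let a real $\Lambda>0$ and an integer $W\ge4$ be known. Suppose that an instance has a matching $\nu$ with $m$ pairs, each of length at most $\Lambda$. With $O(m(\log\kappa+\log\log W))$ bits, an online algorithm can find a matching of cost at most $\mathrm{cost}(\nu)+2m\Lambda/W$.*

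*Proof.* Rescale the metric so that $\Lambda=W$; this preserves $\kappa$-sparsity. Apply Lemma 5 to $\nu$ with $Z'=Z$ and $J=J(W)$.

In a class with at most $J^2$ pairs, name the partner of each demand directly, using $O(\log J)$ bits. Every other class has diameter at most $U=2(J+1)W$. There the oracle chooses the matching of Lemma 6, and the algorithm reproduces it by Lemma 8. By (3), both $J(W)$ and $J(U)$ are $O(\kappa\log(\kappa W))$, which gives the stated number of bits. ∎

It remains to tell the algorithm a suitable $\Lambda$ for each pair. The true lengths may vary arbitrarily, so we replace them by upper bounds that vary slowly.

**Theorem 4.** *Let $h\ge3$, and let $M$ be a weighted $K_h$-minor-free graph or a metric of doubling dimension at most $h$. For every $k$ and every $0<\varepsilon\le1/4$, there is a strictly $(1+\varepsilon)$-competitive $k$-server algorithm on $M$ that reads*
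$$k+O\!\left(n\left(\log h+\log\log\tfrac1\varepsilon\right)\right)$$
*bits of advice on $n$ requests. The hidden constant is absolute.*

*Proof.* By Lemma 4, $M$ is $\kappa$-sparse with $\kappa=O(h)$.

We first obtain a reference length. The advice marks the first request whose distance $\rho$ from the nearest initial server position exceeds $\varepsilon\,\mathrm{OPT}/(4n)$. Each earlier request is served by the nearest server, which then returns. These trips cost at most $\varepsilon\,\mathrm{OPT}/2$ in total. If no request is marked, we are done.

Otherwise, let $C$ be the optimal cost of serving the marked request and its successors from the initial configuration. Then
$$0<\frac{\varepsilon C}{4n}<\rho\le C\le\mathrm{OPT}.\tag{5}$$
Form the matching instance of this suffix. It has a matching $\nu$ of cost $C$ with at most $n$ pairs. Write $\ell_e$ for the length of a pair $e$.

Call two pairs *adjacent* if they contain consecutive events. This defines a connected graph of maximum degree at most 4. Let $\mathrm{hop}(e,f)$ be the distance in this graph. Let $\Lambda_e$ be the least number of the form $\rho\,8^i$, with $i\in\mathbb Z$, that is at least
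$$\max_f\ \ell_f\,8^{-\mathrm{hop}(e,f)}.$$
Then $\Lambda_e\ge\ell_e$, and
$$\sum_e\Lambda_e\ \le\ 8\sum_f\ell_f\sum_{j\ge0}4^j8^{-j}\ =\ 16C.$$

The exponents $i$ of adjacent pairs differ by at most 1. So the exponent at each event can be given relative to that of the preceding event, with two bits. The maximum above lies between $8^{-n}C/n$ and $C$. By (5), the first exponent therefore has absolute value $O(n+\log\frac1\varepsilon)$, and it takes $O(\log n+\log\log\frac1\varepsilon)$ bits. The algorithm knows $\rho$, so it learns $\Lambda_e$ at both events of every pair $e$.

Split the instance according to $\Lambda_e$, and apply Lemma 9 to each class with $W=\lceil64/\varepsilon\rceil$. The total advice is as stated. The cost on the suffix is at most
$$C+\frac2W\sum_e\Lambda_e\ \le\ \left(1+\frac\varepsilon2\right)C.$$
Adding the cost of the initial trips gives at most $(1+\varepsilon)\,\mathrm{OPT}$. ∎

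**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $h\ge5$, $k\ge2$ and $0<\varepsilon\le\min\{\varepsilon_0,1/h\}$. In the worst case over weighted $K_h$-minor-free graphs, the rate necessary and sufficient for ratio $1+\varepsilon$ is*
$$\Theta\!\left(\min\left\{\log k,\ \log h+\log\log\tfrac1\varepsilon\right\}\right).$$
*The same holds for metrics of doubling dimension at most $h$.*

*Proof.* The upper bound follows from Theorem 4 and the trivial rate $\log k$.

Planar graphs have no $K_5$ minor, and the plane has doubling dimension at most 3, so Theorem 1 applies to both families. Take $\varepsilon_0=10^{-96}$. Let $\gamma\ge2$ be the largest integer with $\gamma\le k$ and $(5\gamma)^{48\gamma}\le1/\varepsilon$, and let $T=2\gamma$. The rate is then at least
$$\tfrac17\log\gamma=\Omega\left(\min\{\log k,\log\log\tfrac1\varepsilon\}\right).$$

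Next let $\gamma'=\min\{k,\lfloor\sqrt h/10\rfloor\}$. If $\gamma'\ge3$, Theorem 2 gives rate $\Omega(\min\{\log k,\log h\})$. Otherwise this minimum is bounded by a constant and is covered by the first bound. The larger of the two bounds has the required order. ∎

## Concluding Remarks

On graphs excluding a fixed minor, and on metrics of fixed doubling dimension, the error of the best algorithm with advice falls at least doubly exponentially in the rate, uniformly in $k$ and in the size of the space. Theorem 1 shows that no faster decay is possible uniformly in $k$, even in the plane. Theorem 2 shows that some restriction on the metric is needed for such a decay.

Our bounds are for the tape model, and we have not optimized their constants. The planar lower bound uses edge weights and graphs whose treewidth is not bounded. It therefore does not address the conjecture on trees made in [14].
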